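# AlphaZero's search commits to a single winning strategy

Claude

*Autonomous unpublished manuscript*

## Abstract

At each node, AlphaZero's search approximately maximizes the Q-values minus a divergence to the prior. This suggests that equally good actions share the simulations in proportion to the prior. We show that they do not. On every finite deterministic game, the visit distributions converge to critical points of a different objective, which can be non-concave, and the search can break exact symmetries of the game. In win/loss games satisfying a regularity condition, a fraction of the simulations that is bounded below independently of the depth follows *one* pure winning strategy.

This gives sharp constants for the convergence of the root value. After $N$ simulations with exploration constant $c$, the error is $(\Gamma+o(1))\,c/\sqrt N$. At depth $D$, the worst case of $\Gamma$ is $(3/2+o(1))D$ for one player, at any branching factor. For two players and branching factor $K$, it is $(1+O(K^{-1/2}))K^{\lfloor D/2\rfloor/2}$. Finally, among power divergences, AlphaZero's is the exact threshold between following the prior and committing completely.

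## 1. Introduction

AlphaZero (Silver et al., 2017) combines Monte-Carlo tree search (MCTS) with a learned prior policy. Grill et al. (2020) interpreted its action selection formula as an approximate solver of a regularized policy optimization problem. They also placed it, together with UCT (Kocsis and Szepesvári, 2006), in a family of formulas indexed by $f$-divergences.

A vanishing regularizer decides which solution is selected when several are optimal. Games often have very many: in a game that can only be won or lost, all winning moves are exactly tied. We therefore ask: *which optimal policy does the search select?*

With exact Q-values, the regularized problem selects the prior conditioned on the optimal actions. Search Q-values, however, are averages that include the cost of exploration further down the tree, and this cost shrinks as an action is visited. For AlphaZero, it has the same order of magnitude as the regularizer, so it affects the limit.

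Our main contribution is to describe this limit and to show that it concentrates on a single strategy. Suppose, for example, that a player picks $D$ digits modulo $K$ and wins if they sum to zero. There are $K^{D-1}$ symmetric solutions. With a uniform prior, UCT visits them equally often. AlphaZero spends a limiting fraction at least $1-7/(K-1)$ of its simulations on one of them, for every depth and every exploration constant. Our second contribution is to show that this concentration makes the root value exponentially more accurate, and to find the worst-case constants.

Section 2 recalls the algorithm and earlier work. Section 3 describes the limit and extends the analysis to other divergences. Section 4 treats the value error. All proofs are in the appendices.

## 2. Background

A *game* is a finite rooted tree. Each internal node belongs to one of two players, Max and Min, and each leaf carries a real payoff that Min pays to Max. In a one-player game, all internal nodes belong to Max. We identify the actions $\mathcal A$ at a node $x$ with its children. We write $V^\star$ for the minimax value and $\mathcal A^\star$ for the optimal actions at $x$. A node or a line of play is *optimal* if it is reached from the root by optimal actions only.

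### 2.1. AlphaZero

Each internal node has a prior $\pi_a=\pi_\theta(a|x)>0$. A simulation starts at the root and repeatedly selects an action that maximizes the index

$$I_a = Q_a+c\,\pi_a\frac{\sqrt N}{1+n_a},\qquad N=\sum_b n_b. \tag{1}$$

Here $c>0$, $n_a$ counts the earlier selections of $a$, and $Q_a$ is their average return to the player at $x$. The simulation stops at a leaf, where it returns the payoff, or at an internal node not seen before, where it returns an evaluation $v_\theta(x)$.

The evaluations are arbitrary real numbers. Unvisited actions may have any bounded Q-values, and ties in Eq. 1 may be broken in any way. Our statements about a game hold for every run of the search.

### 2.2. Policy optimization and earlier analyses

Grill et al. (2020) compare the visit distribution $\hat\pi_a=(1+n_a)/(|\mathcal A|+N)$ with

$$\bar\pi=\arg\max_{y}\Big[\sum_a Q_ay_a-\lambda_N\,\mathrm{KL}[\pi,y]\Big],\qquad \lambda_N=\frac{c\sqrt N}{|\mathcal A|+N}. \tag{2}$$

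The solution has the form $\bar\pi_a=\lambda_N\pi_a/(\alpha-Q_a)$, so it is proportional to the prior on actions with equal Q-values. Their analysis takes the Q-values as given. We study the effect of their dependence on the counts.

For the root value, Shah et al. (2019) prove an $O(N^{-1/2})$ rate for UCT with a bonus of the form $N^{1/4}/n^{1/2}$. Dam et al. (2024) obtain the same rate for power-mean backups. These results allow random rewards, but they do not cover Eq. 1 or identify the leading constant. Zhang et al. (2026) compute the leading regret of UCT with duplicated suboptimal actions. Orseau and Munos (2024), building on Coquelin and Munos (2007), show that Eq. 1 can need doubly exponentially many simulations in $D$ to reach an optimal leaf.

Ties have been studied in stochastic bandits. UCB divides its pulls evenly between two tied arms (Kalvit and Zeevi, 2021). Reward noise destabilizes the proportions of Thompson sampling (Kalvit and Zeevi, 2021; Han, 2026) and of several minimax-optimal rules (Praharaj and Khamaru, 2025). Our effect needs no noise and disappears at depth one. It is closer to lock-in by increasing returns (Arthur, 1989).

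## 3. The policy selected by the search

### 3.1. Notation

For a player $P$, let $V_{P,n}(x)$ be the average return to $P$ of the first $n$ simulations that reach $x$, and let $V_P^\star(x)$ be the minimax value to $P$. The *bias coefficient* is

$$w_P(x)=\lim_{n\to\infty}\frac{\sqrt n}{c}\big(V^\star_P(x)-V_{P,n}(x)\big).$$

We will show that this limit exists. It is zero at leaves, and $w_{\rm Min}=-w_{\rm Max}$. At a node $x$ belonging to $P$, we abbreviate

$$k=w_P(x),\qquad k_a=w_P(a),\qquad \varepsilon=\sum_{a\notin\mathcal A^\star}\pi_a .$$

Thus $k_a>0$ means that the search underestimates $a$ for the player who can choose it.

### 3.2. The limiting optimization problem

**Definition 1.** For a positive probability vector $y$ on $\mathcal A^\star$, let

$$\Phi(y)=\sum_{a\in\mathcal A^\star}\big(\pi_a\log y_a-2k_a\sqrt{y_a}\big).$$

An action $a$ is *dominant* at $y$ if $k_a\sqrt{y_a}>2\pi_a$. Equivalently, its term in $\Phi$ has positive second derivative.

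The logarithmic terms come from the regularizer of Eq. 2. The square-root terms come from the subtrees. They reward concentration when $k_a>0$ and spreading when $k_a<0$.

**Theorem 1.** *In every game, all bias coefficients exist. At every internal node, $\hat\pi$ converges to a distribution $y$ with support $\mathcal A^\star$. This limit is a critical point of $\Phi$ on the simplex, and*

$$k_a\sqrt{y_a}=\pi_a+(k-1)\,y_a\qquad(a\in\mathcal A^\star), \tag{3}$$

$$k=\varepsilon+\sum_{a\in\mathcal A^\star}k_a\sqrt{y_a}. \tag{4}$$

*Moreover, at most one action is dominant at $y$.*

The last assertion is what forces symmetry breaking. If the $k_a$ are positive, all optimal actions but one satisfy $y_a\le 4\pi_a^2/k_a^2$, even when they lead to identical subtrees.

**Remark.** Neither $c$ nor the sizes of the value gaps appear in Eqs. 3 and 4. They can only affect which solution is reached, and when.

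### 3.3. Concentration on one strategy

Let $\mu$ be the limiting distribution of the line followed by a simulation. By Theorem 1, it is the law of the walk that draws its action from $y$ at each node. Let $\sigma$ be a pure strategy that picks an action with largest $y_a$ at each node.

Consider a *win/loss game*, with payoffs in $\{0,1\}$ and the players named so that Max wins. The optimal lines are those on which Max never gives up the win. The lines on which Max follows $\sigma$ form a *proof tree*: one move at each Max node and all moves at each Min node.

**Definition 2.** For $0<\delta<1$, a win/loss game is *$\delta$-regular* if:

1. Max makes the same number of moves on all optimal lines;
2. at optimal Max nodes, no winning move has prior above $1-\delta$;
3. at Max's last decision on each optimal line, the losing moves have total prior at least $\delta$.

**Theorem 2.** *Consider a $\delta$-regular game and let $h_0=1+\lceil (13/\delta)\log(2/\delta)\rceil$. For every integer $h\ge0$,*

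$$\mu\big(\text{Max follows }\sigma\text{, except possibly in its last }h_0+h\text{ moves}\big)\ \ge\ 1-\frac{4}{\delta^2(h+1)}.$$

*If Max has at most $K$ actions per node, the proof tree of $\sigma$ has mass at least $\frac12K^{-h_0-\lceil 8/\delta^2\rceil}$.*

Neither bound depends on the depth. The loser behaves differently. At an optimal Min node with $k\neq0$, the limit $y$ is within total variation distance $2/(1+|k|)$ of the distribution proportional to $k_a^2$, whatever the prior at that node (Lemma 2(c)).

The constants are much better in our running example. In the *checksum game*, $D\geq1$ digits in $\{0,\dots,K-1\}$ are chosen in turn, under a uniform prior. Max chooses the last digit and wins if the sum is divisible by $K$. In the one-player version, Max chooses all the digits. In the two-player version, the players alternate.

**Proposition 1.** *In both versions of the checksum game, for $K\ge6$ and every $D$, the proof tree of $\sigma$ has mass at least*

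$$\prod_{j\ge1}\Big(1-\frac{4}{(K-1)j^2}\Big)\ \ge\ 1-\frac7{K-1}.$$

*In the one-player version with $D=2$, the root visit distribution converges to the uniform distribution if and only if $K\le5$.*

### 3.4. Generalization to other divergences

Grill et al. (2020) associate the index $Q_a-\lambda f'(\hat\pi_a/\pi_a)$ with an $f$-divergence. Take $f'(t)=-t^{-p}$ with $p>0$, and $\lambda=(B(N)/(|\mathcal A|+N))^p$. The index becomes

$$I_a=Q_a+\Big(\frac{\pi_aB(N)}{1+n_a}\Big)^p. \tag{5}$$

We allow $B(N)=c\sqrt N$ or $B(N)=c\log N$, with $B(0)=0$. AlphaZero has $p=1$ and $B=c\sqrt N$. For $p=1/2$, the two choices of $B$ give a polynomial bonus of the form used by Shah et al. (2019) and UCT with a prior, respectively.

**Theorem 3.**

1. *If $p<1$, then at every internal node of every game, $\hat\pi$ converges to the prior conditioned on $\mathcal A^\star$.*
2. *If $p>1$ and $B=c\sqrt N$, then in a $\delta$-regular game, $\hat\pi$ converges to a point mass at every optimal Max node before Max's last move.*

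At an action with a positive share of the visits, the bias has order at most $B(N)/N$ and the bonus has order $(B(N)/N)^p$. AlphaZero's reversed KL-divergence is the only member of the family for which these orders agree.

## 4. Benefits for value estimation

Let $V_N$ be the average return of the first $N$ simulations of AlphaZero. By Theorem 1, the limit

$$\Gamma=\lim_{N\to\infty}\frac{\sqrt N}{c}\,|V_N-V^\star(\text{root})|=\max_P w_P(\text{root})$$

exists. A node visited $n$ times pays an exploration cost of order $\sqrt n$. Dividing the visits evenly among $M$ equivalent subtrees therefore multiplies the total cost by $\sqrt M$. By committing, AlphaZero pays only for the tree of one strategy.

For a player $P$, let $\mathcal T_P$ be the subtree in which $P$ follows $\sigma$ and the opponent plays any optimal action. Let $S_j$ count the internal nodes of $\mathcal T_P$ at depth $j$ that belong to $P$. The next result allows arbitrary payoffs and needs no regularity.

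**Theorem 4.** *In every game, $w_P(\mathrm{root})\le2\sum_j\sqrt{S_j}$. Moreover, taking suprema over games, priors, evaluations, $c$ and runs:*

1. *For one-player games of depth at most $D$, we have $\Gamma\le 2D$ and*
$$\tfrac32D-O(\sqrt D)\ \le\ \sup\Gamma\ \le\ \tfrac32D+O(\log D).$$
*The upper bounds hold at any branching factor, and the lower bound holds for binary trees.*

2. *For alternating two-player games of depth at most $D\geq 1$, with at most $K\ge2$ actions per node,*
$$1-\frac1K\ \le\ \frac{\sup\Gamma}{K^{\lfloor D/2\rfloor/2}}\ \le\ 1+\frac2{\sqrt K-1}.$$

For comparison, run Eq. 5 with $p<1$ and the same $B=c\sqrt N$ on the checksum game. By Theorem 3, each of the $K^{D-1}$ last decision nodes receives $n\sim N/K^{D-1}$ visits. By Lemma 1 below, it selects $(1-1/K+o(1))c\sqrt n$ losing moves, as AlphaZero would with $n$ visits. We obtain the following values.

| $\Gamma$ on the checksum game | One player | Two players |
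|---|---|---|
| $p<1$, including polynomial UCT | $(1-\frac1K)K^{(D-1)/2}$ | $(1-\frac1K)K^{(D-1)/2}$ |
| AlphaZero | at most $2D$ | $\Theta(K^{\lfloor D/2\rfloor/2})$ |

When $\Gamma>0$, the number of simulations after which the error stays below $\eta$ is asymptotic to $c^2\Gamma^2/\eta^2$ as $\eta\to0$. For two players, the worst case of $\Gamma^2$ is $\Theta(K^{\lfloor D/2\rfloor})$. This is the same square-root saving that alpha-beta pruning achieves with perfect move ordering (Knuth and Moore, 1975).

Kocsis and Szepesvári (2006) reported a similar scaling for UCT's choice of move in experiments on random trees. Proof-number search (Allis et al., 1994) and its hybrids with MCTS (Doe et al., 2022) seek proof trees by design. In AlphaZero, the proof tree results from averaging and Eq. 1 alone.

**Conclusion.** Once the dependence of the Q-values on the counts is included, AlphaZero's regularized objective gains a term that makes the winner commit to one strategy. This reduces the diversity of the search, for any exploration constant, and improves its value estimate.

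Our results concern a fixed deterministic game as $N\to\infty$, with constant $c$ and no adaptive normalization of Q-values. They do not bound the transient, which can be very long (Orseau and Munos, 2024). They apply to the searches run by the ACT and LEARN variants of Grill et al. (2020), which keep Eq. 1. We leave open the SEARCH variant, which samples actions from $\bar\pi$.

## A. Derivations for Section 3

At a given node, we measure time by the number $N$ of selections made there. We express values for the player to move and shift them so that the node has value $0$. Action $a$ then has value $-\Delta_a\le0$. Asymptotic notation in $N$ may depend on the game and the run.

### A.1. Suboptimal actions

**Lemma 1.** *Under Eq. 5, at every internal node:*

- *(a) every action is selected infinitely often;*
- *(b) every suboptimal action satisfies $n_a\sim\pi_aB(N)\Delta_a^{-1/p}$;*
- *(c) the average of the first $n$ returns through the node differs from its value by $O(B(n)/n)$.*

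*Proof.* We prove (a) from the root down. Call $N$ a *record time* if the selection at time $N$ increases $\max_an_a$. A node visited infinitely often has infinitely many record times. At such times the selected action has $n_a\ge N/|\mathcal A|$. Since Q-values are bounded, its index is bounded. An action selected finitely often would have an index tending to infinity, a contradiction.

We prove (b) and (c) from the leaves up, so we may assume $Q_a\to-\Delta_a$ for all $a$. Optimal actions have index at least $-o(1)$. Hence a suboptimal $a$ is selected only when its bonus is at least $\Delta_a-o(1)$. Applying this at its last selection before time $N$ gives

$$n_a\le(1+o(1))\,\pi_aB(N)\Delta_a^{-1/p}.$$

For the lower bound, fix $\eta\in(0,1)$. Some action is selected at least $\lfloor\eta N\rfloor/|\mathcal A|$ times between times $(1-\eta)N$ and $N$. At the last of these selections its bonus is $o(1)$, so all indices are at most $o(1)$. The bonus of $a$ is then at most $\Delta_a+o(1)$. Thus, at time $N$,

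$$1+n_a\ge(1-o(1))\,\pi_aB((1-\eta)N)\Delta_a^{-1/p}.$$

Letting $\eta\to0$ proves (b).

Finally, the sum of the returns is $\sum_an_aQ_a+O(1)$. Each term is $O(B(N))$, by (b) for suboptimal actions and by induction for optimal ones. ∎

### A.2. Proof of Theorem 1

We argue from the leaves up, so the $k_a$ exist. Define

$$g_a(s)=\frac{\pi_a}{s}-\frac{k_a}{\sqrt s},$$

so that $\partial_a\Phi(y)=g_a(y_a)$. For $a\in\mathcal A^\star$ and $s_a=n_a/N$, Lemma 1(a) and the definition of $k_a$ give

$$\frac{\sqrt N}{c}I_a=\frac{\pi_a+o(1)}{s_a}-\frac{k_a+o(1)}{\sqrt{s_a}}. \tag{6}$$

**Step 1: optimal actions keep a positive share.** At a large record time, the selected action has share at least $1/|\mathcal A|$, so it is optimal by Lemma 1(b). Its scaled index in Eq. 6 is bounded. The scaled indices of all optimal actions are therefore bounded above. This forces $s_a\ge\eta$ for all $a\in\mathcal A^\star$, for some constant $\eta>0$.

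For any large $N$, the last record time $N'<N$ satisfies $N'+1\ge\max_an_a(N)\ge N/|\mathcal A|$. Hence $\liminf s_a\ge\eta/|\mathcal A|$, and the right side of Eq. 6 is $g_a(s_a)+o(1)$.

**Step 2: $\Phi$ has countably many critical points.** At a critical point, all $g_a(y_a)$ equal some $\alpha$. Then $r_a=y_a^{-1/2}$ satisfies

$$r_a=\frac{k_a\pm\sqrt{k_a^2+4\alpha\pi_a}}{2\pi_a}>0,\qquad\sum_ar_a^{-2}=1.$$

If all signs are $+$, each $r_a$ is strictly increasing in $\alpha$, so there is at most one solution.

If some sign is $-$, positivity requires $\alpha<0$, and then all $k_a>0$. Also $\alpha\ge\alpha_0=-\min_ak_a^2/(4\pi_a)$. For each such choice of signs, $\sum_ar_a^{-2}$ is analytic on $(\alpha_0,0)$ and tends to infinity as $\alpha\uparrow0$. It therefore equals $1$ at no more than countably many points.

**Step 3: convergence.** We view the search as a Frank–Wolfe iteration, as Berthet and Perchet (2017) do for UCB, and use a standard Lyapunov argument (see Benaïm, 1999).

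Let $z_t$ be the empirical distribution of the first $t$ selections of optimal actions, and let $a_t$ be the next such selection. By Lemma 1(b), $t\sim N$. By Step 1, $z_t$ eventually stays in a compact subset $\mathcal K$ of the open simplex, and

$$z_{t+1}=z_t+\frac{\mathbf e_{a_t}-z_t}{t+1},\qquad g_{a_t}(z_{t,a_t})\ge\max_ag_a(z_{t,a})-o(1).$$

Let $G(z)=\max_ag_a(z_a)-\sum_az_ag_a(z_a)$. This function is continuous and nonnegative, and it vanishes exactly at critical points. Taylor's formula gives

$$\Phi(z_{t+1})-\Phi(z_t)=\frac{G(z_t)+o(1)}{t+1}. \tag{7}$$

Suppose that $\liminf\Phi(z_t)<\limsup\Phi(z_t)$. By Step 2, some $\ell$ strictly between them is not a critical value. By compactness, $G$ is bounded away from zero on the points of $\mathcal K$ where $\Phi$ is close to $\ell$. The increments in Eq. 7 tend to zero and are eventually positive at those points. So $\Phi(z_t)$ crosses $\ell$ downwards only finitely often, a contradiction. Hence $\Phi(z_t)$ converges.

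Suppose next that a limit point $z$ of $(z_t)$ is not critical. Choose $r,\eta>0$ such that $G\ge2\eta$ within $\ell_1$-distance $2r$ of $z$. If $z_t$ is within $r$ of $z$, the next $\lfloor rt/2\rfloor$ iterates stay within $2r$. Over these steps, $\Phi$ gains at least $\eta\log(1+r/2)-o(1)$. This happens infinitely often, contradicting convergence.

So all limit points are critical. The set of limit points is connected, because the sequence is bounded and its steps tend to zero. Being countable, it is a single point $y$, and $\hat\pi\to y$.

**Step 4: the equations.** By Lemma 1(b), suboptimal actions contribute $-(c\varepsilon+o(1))\sqrt N$ to the sum of returns. An optimal action contributes $-(ck_a\sqrt{y_a}+o(1))\sqrt N$. Hence $k$ exists and satisfies Eq. 4. The common value of the $g_a(y_a)$ is

$$\sum_ay_ag_a(y_a)=(1-\varepsilon)-(k-\varepsilon)=1-k,$$

which is Eq. 3.

**Step 5: at most one action is dominant.** This step is in the spirit of the prevailing-charge argument of Weber (1992). Fix distinct $a,b\in\mathcal A^\star$, and let $L(N)=\min(I_a,I_b)$ at time $N$. By Eq. 6 and Step 4,

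$$L(N)=\frac{c(1-k)+o(1)}{\sqrt N}. \tag{8}$$

The selected action has maximal index. So at each time, one of $a$ and $b$ attains $L(N)$ and is not selected. Its count and Q-value do not change in that step, and its index grows only through the factor $\sqrt N$. With $\rho=\max(\pi_a/y_a,\pi_b/y_b)$, it follows that

$$L(N+1)-L(N)\le\frac{c\rho+o(1)}{2N^{3/2}}.$$

Summing from $N$ to infinity and using $L\to0$ gives $-L(N)\le(c\rho+o(1))/\sqrt N$. Comparison with Eq. 8 yields $k-1\le\rho$.

By Eq. 3, an action $e$ is dominant exactly when $k-1>\pi_e/y_e$. So $a$ and $b$ are not both dominant. ∎

### A.3. Inequalities at one node

**Lemma 2.** *At an internal node, let $b$ maximize $y_b$, and let $m=\min_{a\in\mathcal A^\star}k_a$. Write $t^+=\max(t,0)$. All sums run over $\mathcal A^\star$.*

- *(a) $k\le\frac32+\sqrt{(k_b^+)^2+\frac14}\le2+k_b^+$.*
- *(b) $-k\le\big(\sum_a((-k_a)^+)^2\big)^{1/2}$.*
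- *(c) If $\varepsilon=0$ and all $k_a\le0$, then $-k\ge\sum_a|k_a|\sqrt{\pi_a}$. If also $k\ne0$, then $y$ is within total variation distance $2/(1+|k|)$ of the distribution proportional to $k_a^2$.*
- *(d) If $m>0$, every non-dominant action has $y_a\le4\pi_a^2/m^2$. If $e$ is dominant, then $k\ge k_e+1-\pi_e$.*
- *(e) If $m>0$, then $k\ge m+\frac{m}{4(1+m)}(1-\pi_b)$.*

*Proof.* Write $u_a=\sqrt{y_a}$.

(a) The claim is trivial for $k\le2$, so let $k>2$. All optimal actions but at most one satisfy $y_a\le\pi_a/(k-1)$. Hence $y_b\ge1-1/(k-1)$. By Eq. 3,

$$k_b\ge(k-1)u_b\ge\sqrt{(k-1)(k-2)}.$$

This rearranges to $(k-\frac32)^2\le k_b^2+\frac14$.

(b) Apply the Cauchy–Schwarz inequality to Eq. 4.

(c) Here $\Phi$ is concave, so $\Phi(y)\ge\Phi(\pi)$. Since $\sum\pi_a\log y_a\le\sum\pi_a\log\pi_a$, we get

$$-k=\sum_a|k_a|u_a\ge\sum_a|k_a|\sqrt{\pi_a}.$$

Next, Eq. 3 gives $u_a\ge|k_a|/(1+|k|)$, and (b) gives $\sum k_a^2\ge k^2$. So $y$ is at least $k^2/(1+|k|)^2$ times the stated distribution, coordinate by coordinate. The distance is at most $1-k^2/(1+|k|)^2\le2/(1+|k|)$.

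(d) The first claim follows from the definition of dominance. For the second, Eq. 3 reads $k_e=\varphi(u_e)$, where $\varphi(u)=\pi_e/u+(k-1)u$. Dominance gives $\varphi'>0$ on $[u_e,1]$. Hence $k_e\le\varphi(1)=\pi_e+k-1$.

(e) For $a\ne b$ we have $u_a\le1/\sqrt2<3/4$. By Eq. 4 and $\sum u_a^2=1$,

$$k-m\ge\varepsilon+\sum_ak_au_a(1-u_a)\ge\varepsilon+\frac14\sum_{a\ne b}k_au_a.$$

Since $k>0$, Eq. 3 gives $\pi_a\le k_au_a+u_a\le(1+1/m)k_au_a$. The claim follows from $\varepsilon+\sum_{a\ne b}\pi_a=1-\pi_b$. ∎

### A.4. Proof of Theorem 2

Write $w=w_{\rm Max}$. At optimal Min nodes, all actions are optimal. By Eq. 4 and induction, $w\ge0$ at all optimal nodes. By Lemma 2(c), $w(x)\ge\min_aw(a)$ at optimal Min nodes.

Define the *rank* of an optimal Max node as the number of moves that Max still makes on an optimal line, including the current one. Let $m_j$ be the minimum of $w$ over nodes of rank $j$. Then $m_1\ge\delta$. At a node of rank $j+1$, the quantity $m$ of Lemma 2 is at least $m_j$. Lemma 2(e) gives

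$$m_{j+1}\ge m_j+\frac{\delta m_j}{4(1+m_j)}.$$

So the sequence increases. While it is at most $2$, it grows by a factor of at least $1+\delta/12>e^{\delta/13}$. Therefore $m_{h_0}>2$, if this rank exists. If it does not, the first claim of the theorem is trivial.

At ranks above $h_0$, Lemma 2(d) shows that the non-dominant actions have total mass at most $4/m^2<1$. A dominant action therefore exists, and Lemma 2(d) gives

$$m_{h_0+i}\ge2+\delta i\ge\delta(i+2).$$

At a node of rank $h_0+i+1$, the walk thus departs from $\sigma$ with probability at most $4/(\delta^2(i+2)^2)$. Summing over $i\ge h$ proves the first claim.

For the second claim, take $h=\lceil8/\delta^2\rceil$, so that the first bound is at least $1/2$. At each remaining Max node, the walk follows $\sigma$ with probability at least $1/K$. ∎

### A.5. Proof of Proposition 1

Let $K\ge6$. We show by induction that $m_j\ge j(1-1/K)$. Equality holds for $j=1$. At rank $j+1$, Lemma 2(d) bounds the mass of each non-dominant action by $4/(j^2(K-1)^2)$. Since $4K<(K-1)^2$, some action is dominant. Hence $m_{j+1}\ge m_j+1-1/K$.

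The other $K-1$ actions have total mass at most $4/(j^2(K-1))$. This proves the product bound, and the second bound follows from $4\sum_jj^{-2}<7$.

Now take one player and $D=2$, so that all $k_a=1-1/K$ at the root. For $K\ge6$, exactly one action is dominant, so $y$ is not uniform.

Conversely, suppose that $y$ is not uniform. By Eq. 3, every $y_a^{-1/2}$ is a root of

$$r^2-(K-1)r+K(k-1)=0.$$

So both roots $r_-<r_+$ occur, and $r_-+r_+=K-1$. Since $r_-<(K-1)/2$, the smaller root corresponds to a dominant action and occurs exactly once. By Hölder's inequality,

$$1=\frac1{r_-^2}+\frac{K-1}{r_+^2}\ge\frac{\big(1+(K-1)^{1/3}\big)^3}{(K-1)^2}.$$

The right side decreases in $K$ and exceeds $17/16$ at $K=5$. Hence $K\ge6$. ∎

### A.6. Proof of Theorem 3

**Case $p<1$.** For an optimal action, Lemma 1 gives

$$Q_a=O(B(n_a)/n_a)=o\big((B(N)/n_a)^p\big).$$

Thus $I_a=(1+o(1))(\pi_aB(N)/n_a)^p$. Whenever $a$ is selected, $n_a/\pi_a\le(1+o(1))\,n_b/\pi_b$ for every optimal $b$. By considering the last selection of $a$, the same holds at all times. Exchanging $a$ and $b$ gives $n_a/n_b\to\pi_a/\pi_b$. Suboptimal actions have vanishing share by Lemma 1(b).

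**Case $p>1$.** Fix an optimal Max node of rank at least $2$. We claim that there are constants $0<C_1\leq C_2$ such that, eventually,

$$-C_2/\sqrt{n_a}\le Q_a\le-C_1/\sqrt{n_a}\qquad(a\in\mathcal A^\star). \tag{9}$$

The lower bound is Lemma 1(c). For the upper bound, all but $o(n_a)$ of the simulations through $a$ reach an optimal node of rank $1$. Some such node therefore receives at least a fixed fraction of them. By regularity and Lemma 1, it selects losing moves $\Omega(\sqrt{n_a})$ times, and all but a vanishing fraction of these simulations end in a loss. No return exceeds a win, apart from finitely many evaluations. This proves Eq. 9.

An action whose share is bounded below has bonus $O(N^{-p/2})=o(N^{-1/2})$. The most visited action is eventually optimal and has index at least $-C_2\sqrt{|\mathcal A|/N}$.

Fix any $0<\eta<C_1^2/(C_2^2|\mathcal A|)$. An optimal action with share in $[\eta/2,\eta]$ has index at most $-(C_1/\sqrt\eta-o(1))/\sqrt N$, so it is not selected for large $N$. Shares move by at most $1/N$ per step. Hence a share that is at most $\eta$ at a late enough time remains at most $\eta$. Every share therefore either tends to zero or has positive lower limit.

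Suppose that two optimal actions have positive lower limits, and define $L(N)$ as in Step 5 of Section A.2. The same argument gives $L(N+1)-L(N)\le O(N^{-1-p/2})$. Since $L\to0$, we get $-L(N)\le O(N^{-p/2})$. But Eq. 9 gives $-L(N)\ge(C_1-o(1))N^{-1/2}$, a contradiction. So one share tends to $1$. ∎

## B. Derivations for Section 4

### B.1. Upper bounds in Theorem 4

Fix $P$ and write $w=w_P$. By Lemma 2(a) and (b), every node $x$ of $\mathcal T_P$ satisfies

$$w(x)^+\le2\cdot\mathbf 1\{x\text{ belongs to }P\}+\Big(\sum_{a\text{ child of }x\text{ in }\mathcal T_P}(w(a)^+)^2\Big)^{1/2}. \tag{10}$$

Let $W_j$ be the Euclidean norm of $w^+$ over the nodes of $\mathcal T_P$ at depth $j$. Minkowski's inequality gives $W_j\le2\sqrt{S_j}+W_{j+1}$. Summing over $j$ proves the general bound.

**One player.** Here $w_{\rm Max}\ge0$ by Eq. 4, and $S_j\le1$. So $\Gamma\le2D$. Lemma 2(a) also gives $\Gamma\le\beta_D$, where

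$$\beta_0=0,\qquad\beta_{j+1}=\tfrac32+\sqrt{\beta_j^2+\tfrac14}.$$

Since $\beta_j\ge3j/2$, we have $\beta_{j+1}\le\beta_j+\frac32+\frac1{12j}$ for $j\ge1$. Thus $\beta_D\le\frac32D+O(\log D)$.

**Two players.** Let $d=\lfloor D/2\rfloor$. A level of $P$ preceded by $i$ moves of the opponent has $S_j\le K^i$. Different levels of $P$ have different values of $i\in\{0,\dots,d\}$.

If $i=d$, then $P$ has no later move. The children then have $w\le0$ by Lemma 2(b), so $w(x)\le1$ by Eq. 4. On that level, the factor $2$ in Eq. 10 can be replaced by $1$. For either player, therefore,

$$w_P(\text{root})\le K^{d/2}+2\sum_{i<d}K^{i/2}\le K^{d/2}\Big(1+\frac2{\sqrt K-1}\Big).$$

### B.2. Lower bounds in Theorem 4

**Two players.** In the checksum game, $w_{\rm Max}=1-1/K$ at the last decision level. Moving up the tree, the minimum of $w_{\rm Max}$ over a level does not decrease at Max levels, by Lemma 2(e). It is multiplied by at least $\sqrt K$ at each of the $d$ Min levels, by Lemma 2(c). Hence $\Gamma\ge(1-1/K)K^{d/2}$.

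**One player.** We use win/loss games. We give unvisited actions a fixed Q-value and break ties in a fixed order. The sequence of returns produced by a subtree then does not depend on the rest of the tree.

A *chain* is a game in which each internal node has one winning action and one losing leaf. By Eq. 4, its coefficient is the sum of the priors of its losing leaves. So every $t>0$ is the coefficient of a chain of depth $\lfloor t\rfloor+1$.

Suppose that we have a binary game won by Max, with coefficient $m\ge24$. Its depth is at least $m/2\ge2\sqrt{m+1}+1$. Create a new root with two winning actions:

- action $e$ has prior $1/m$ and leads to the given game;
- action $a$ has prior $\pi_a=1-1/m$ and leads to a chain with coefficient $k_a=2\sqrt{\pi_a(m+1)}$.

The depth increases by one. In the notation of Section A.2,

$$g_a(s)=\big(\sqrt{\pi_a/s}-\sqrt{m+1}\big)^2-(m+1).$$

At $s^\dagger=\pi_a/(m+1)$, we have

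$$g_a(s^\dagger)=-(m+1)<-\sqrt{m(m+1)}\le g_e(1-s^\dagger).$$

The two indices are functions of the pair of counts and obey Eq. 6. So there are $\eta\in(0,s^\dagger)$ and $N_0\ge1/\eta$ such that $I_a<I_e$ for all counts with $N\ge N_0$ and $n_a/N\in[s^\dagger-\eta,s^\dagger]$.

Lowering the evaluation $v_\theta(a)$ preserves this property and changes no return inside the chain. Lower it until $a$ is selected at most once before time $N_0$. The share of $a$ is then at most $s^\dagger$ from time $N_0$ on, so $y_a\le s^\dagger<1/2$.

Eq. 3 for $e$ now gives

$$k-1=\frac m{\sqrt{1-y_a}}-\frac1{m(1-y_a)}\ge m+\frac{my_a}2-\frac2m. \tag{11}$$

Eq. 3 for $a$ gives

$$\big(\sqrt{\pi_a/y_a}-\sqrt{m+1}\big)^2=m+1-(k-1)\le4.$$

Hence $y_a\ge\pi_a/(\sqrt{m+1}+2)^2$. Substituting in Eq. 11 yields $k\ge m+\frac32-O(m^{-1/2})$, with an absolute constant. Eq. 11 also gives $k\ge m+\frac12$.

Start from a chain with coefficient $24$ and repeat the construction. The coefficient grows at least linearly, so the error terms sum to $O(\sqrt D)$. At depth $D$, we obtain $\Gamma\ge\frac32D-O(\sqrt D)$.

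The evaluations in this construction can be very negative. Applying one increasing affine map to all values, and multiplying $c$ by its slope, brings them into $[0,1]$ without changing the run or $\Gamma$. ∎
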